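# One-versus-All Training at the Price of Polylogarithmically Many Binary Problems: An Isolating Lemma for Convex Graph Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of $K$ one-versus-all (OVA) classifiers whose objective is a convex energy on a graph. This class contains $p$-Laplacian learning and hinge-loss support vector machines with Laplacian kernels. Warm starts make each label cheaper, but they still solve $K$ problems of full size. We show that $L\cdot\mathrm{poly}(1/\epsilon)$ such solves, up to logarithmic factors, bring every label within a factor $1+\epsilon$ of its optimal objective. Here $L$ is the largest number of labels on one sample. No assumption is made on label frequencies or on conditioning. For each fixed $p>1$, all $K$ $p$-Laplacian classifiers can therefore be trained in almost-linear total time. Reductions of this kind were known for cuts, through the Isolating Cuts Lemma, and for quadratic energies, through linearity. Our main tool is a map that makes vectors sparse, nearly fixes label vectors, and contracts every convex energy of bounded growth.

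**Keywords:** One-versus-All Classification, Isolating Cuts, Graph $p$-Laplacian

## 1 Introduction

Classification problems with very many labels are commonly solved by the one-versus-all rule, which trains one binary classifier per label. The rule is simple and accurate. Its drawback is that each of the $K$ binary problems involves the whole dataset.

Fang, Cheng, Hsieh and Friedlander [1] asked whether these problems can share work while their objectives stay unchanged. They observed that each sample carries few labels, so most problems are close to a "fake" problem in which every sample is negative. They used this closeness to initialize the solver. The number of iterations falls, but every label still makes at least one pass over the data.

The same observation gives a second piece of information. The $K$ problems depart from the fake problem in nearly *disjoint* places. In one special case disjointness is known to remove the factor $K$. When the classifier is a minimum cut, the Isolating Cuts Lemma [2, 3] computes all $K$ classifiers with $O(\log K)$ maximum flows. Its proof uses the fact that the optimal cuts can be chosen disjoint. Real-valued classifiers have no such property. We show that for every $p>1$ other than $2$, all $K$ optimal $p$-Laplacian scores at one vertex can be arbitrarily close to $1/2$.

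Our main result is that the factor $K$ can nevertheless be removed for every convex graph energy of bounded growth. The algorithm, OVA-Isolate++, trains a small number of classifiers for random unions of labels. From their scores it extracts a region for each label, with every vertex in few regions. It then trains each label on its own region and certifies that the result is within $1+\epsilon$ of the optimum on the whole graph.

The theorem needs the graph structure. It does not cover ridge regularization with arbitrary features, or the logistic loss. Section 4 lists models that it does cover. The longer proofs are in the supplementary material at the end.

## 2 Related Work

Earlier ways of sharing work between labels fall into three groups, based on initialization, on cuts and on sketches.

**2.1 Initialization-based approaches** Fang et al. [1] warm start along a minimum spanning tree of the labels. Schultheis and Babbar [4] start from a hyperplane that separates the class means. Both report speedups by small constant factors. For the $p$-Laplacian, much work has gone into the binary solver [5, 6, 7]. The multiclass methods in [6, 7] still run one solve per class, although [7] shares the solver's setup. A single solve takes almost-linear time by [8], so the resulting bound on a graph with $m$ edges is $Km^{1+o(1)}$.

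**2.2 Cut-based approaches** The Isolating Cuts Lemma is due to Li and Panigrahi [2] and to Abboud, Krauthgamer and Trabelsi [3]. It extends to symmetric submodular set functions [9, 10]. This is the closest earlier work, and we borrow its outline: solve for unions of labels, intersect, and finish locally. For $p$-Laplacians its argument gives an approximation factor of $2^p$. Section 3.7 explains why it stops short of $1+\epsilon$.

**2.3 Sketch-based approaches** For quadratic energies the classifier is linear in the labels, so the labels can be compressed by a linear sketch [11, 12]. Group testing has also been used to define new multilabel models [13]. Our random groups are standard in this literature, but our analysis cannot use linearity. Outside the cut and quadratic cases, we know of no earlier $(1+\epsilon)$-reduction with a polylogarithmic dependence on $K$.

## 3 Proposed Method

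**3.1 Problem Setup** In [1], the classifier for a label vector $\boldsymbol y_k\in\{-1,+1\}^N$ minimizes

$$f(\boldsymbol y_k,\boldsymbol w)=\mathcal R(\boldsymbol w)+C\sum_{i=1}^N l(\boldsymbol y_{k,i}\boldsymbol w^T\boldsymbol x_i).\tag{3.1}$$

We treat the instances that can be written as follows. There is a connected graph $G=(V,E)$ with $m$ edges and a set $T\subseteq V$ of *terminals*, one for each labeled sample. A score function $u:V\to[0,1]$ has energy

$$\mathcal E(u)=\sum_{e=ab\in E}\psi_e\big(u(a)-u(b)\big).\tag{3.2}$$

It is *feasible for* $S\subseteq T$ if it equals $1$ on $S$ and $0$ on $T\setminus S$. The *binary problem* for $S$ asks for a feasible function of least energy, and we write $\mathrm{opt}(S)$ for that energy. Label $k$ is a set $T_k$ with $\emptyset\ne T_k\ne T$, and $\mathrm{opt}_k=\mathrm{opt}(T_k)$. The fake problem of [1] is $S=\emptyset$, whose solution is $u=0$.

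**Assumptions:**

- There are $K\ge2$ labels, and each terminal belongs to at most $L$ of them.
- For a fixed $p\ge1$, every $\psi_e$ has *growth $p$*. This means that it is convex and even, $\psi_e(0)=0<\psi_e(1)$, and $\psi_e(\lambda t)\le\lambda^p\psi_e(t)$ for all $\lambda\ge1$.
- A solver $\mathcal A$ returns, for a binary problem, a feasible function with energy at most $1+\eta$ times the optimum.

Different edges may have different potentials. Any mixture of weighted powers $|t|^r$ with $1\le r\le p$ is allowed, and so are Huber functions when $p\ge2$.

Fix $0<\epsilon\le1$ and let $W=\max_e\psi_e(1)/\min_e\psi_e(1)$. Throughout,

$$\delta=\frac{\epsilon}{16p},\qquad R=4\lceil\log_2K\rceil,\qquad \Gamma=Km^{p+1}W,\qquad \eta=\frac{\delta^p}{16R\Gamma}.$$

A feasible function for $T_k$ changes by at least $1/m$ on some edge. Hence $m^{-p}\min_e\psi_e(1)\le\mathrm{opt}_k\le m\max_e\psi_e(1)$, and

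$$\sum_k\mathrm{opt}_k\le\Gamma\min_k\mathrm{opt}_k.\tag{3.3}$$

Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $p$.

**3.2 Key Observations** The first observation is classical. It says that a classifier for a union of labels can serve as a ceiling for each of its members. We write $\wedge$ and $\vee$ for the pointwise minimum and maximum.

**LEMMA 3.1.**

*(a) $\mathcal E(u\wedge z)+\mathcal E(u\vee z)\le\mathcal E(u)+\mathcal E(z)$ for all $u,z$.*

*(b) $\mathrm{opt}(S\cup S')\le\mathrm{opt}(S)+\mathrm{opt}(S')$.*

*(c) Let $S\subseteq S'$, let $u$ be feasible for $S$, and let $z$ be feasible for $S'$. Then $u\wedge z$ is feasible for $S$, and $\mathcal E(u\wedge z)\le\mathcal E(u)+\mathcal E(z)-\mathrm{opt}(S')$.*

Can we keep only the largest few scores at each vertex without raising the energy? Deleting the other scores creates jumps wherever the ranking changes. Subtracting the $Q$-th largest score, as in the Misra–Gries summary [14], avoids jumps. However, it copies the variation of that score into $Q-1$ others.

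The second observation is that a suitable average over ranks cancels this cost. For $x\in\mathbb R^n_{\ge0}$, let $x_{(j)}$ be the $j$-th largest coordinate, with $x_{(j)}=0$ for $j>n$. For an integer $Q\ge1$, define

$$b_j=\Big(\frac jQ\Big)^{1/(2p)},\qquad \pi_j=b_j-b_{j-1},\qquad \Phi(x)_k=\sum_{j=1}^Q\pi_j\,\big(x_k-x_{(j)}\big)_+ .\tag{3.4}$$

**LEMMA 3.2 (sparsifying contraction).**

*(a) $\Phi(x)_k=0$ unless $x_k>x_{(Q)}$.*

*(b) If $x\in\{0,1\}^n$ has $d\le Q$ ones, then $\Phi(x)=(1-b_d)x$.*

*(c) For every $\psi$ of growth $p$ and all $x,y\in\mathbb R^n_{\ge0}$,*

$$\sum_k\psi\big(\Phi(x)_k-\Phi(y)_k\big)+\sum_{j>Q}\psi\big(x_{(j)}-y_{(j)}\big)\le\sum_k\psi(x_k-y_k).$$

Nothing in the lemma depends on the dimension $n$. Applying $\Phi$ at every vertex gives the form that we use.

**LEMMA 3.3.** *Let $u_1,\dots,u_n$ be feasible for $S_1,\dots,S_n$, where each terminal lies in at most $d<Q$ of these sets. Let $u_{(j)}$ be their pointwise $j$-th largest value. Then*

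$$u_i'=\min\Big\{1,\ \frac{\Phi(u_1,\dots,u_n)_i}{1-b_d}\Big\}$$

*is feasible for $S_i$ and vanishes wherever $u_i\le u_{(Q)}$. Moreover,*

$$(1-b_d)^p\sum_i\mathcal E(u_i')+\sum_{j>Q}\mathcal E(u_{(j)})\le\sum_i\mathcal E(u_i).\tag{3.5}$$

**REMARK 1.** *Apply (3.5) to optimal classifiers. The first term shows that nearly optimal sparse classifiers exist. That term cannot fall far below the right-hand side, so the second term is small. Thus the scores beyond rank $Q$ carry little energy, even where their values are large.*

**3.3 OVA-Isolate: Training All Labels in Two Stages** Lemma 3.3 starts from classifiers that we cannot afford to compute. Algorithm 1 locates their sparse versions using only the classifiers of random groups of labels.

Given an integer $q>8L$, put $Q=Rq/4$. Assign each label independently and uniformly to one of $16q$ groups, and repeat this $R$ times. There are then $16Rq$ groups, and each label belongs to $R$ of them. The groups are drawn once.

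> **Algorithm 1** OVA-Isolate
>
> **Input:** active labels $A\subseteq[K]$, the groups, and a rule for choosing a rank
>
> 1. For each group $g$, run $\mathcal A$ on $S_g=\bigcup_{k\in g\cap A}T_k$ and obtain $z_g$. ◁ in parallel
> 2. Let $s_j(v)$ be the $j$-th largest of the values $z_g(v)$. Choose a rank $j$ with $RL<j\le2Q$, and put $s=s_j$.
> 3. For each $k\in A$: ◁ in parallel
>    - Let $H_k=\{v: z_g(v)>s(v)\text{ for all }g\ni k\}$.
>    - By graph search, find the set $U_k$ of vertices reachable from $T_k$ inside $H_k$.
>    - Merge $V\setminus U_k$ into one negative terminal and discard loops.
>    - Run $\mathcal A$ on this *local problem* and obtain $\tilde u_k$.

At a terminal, at most $RL$ groups have value $1$ and the rest have value $0$. Hence $s=0$ on $T$, and $T_k\subseteq U_k$. The set $H_k$ is never listed, because the search tests membership with $R$ comparisons.

**LEMMA 3.4.** *With probability at least $1-1/K$ over the groups, the following holds in every run of Algorithm 1. Each vertex lies in fewer than $2j/R\le q$ of the sets $H_k$. Consequently the local problems have at most $2qm$ edges in total.*

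**THEOREM 3.1.** *Run Algorithm 1 with $A=[K]$, $q=\lceil8L\delta^{-2p}\rceil$ and $j=Q$. The outputs are feasible, and*

$$\sum_{k=1}^K\mathcal E(\tilde u_k)\le(1+\epsilon)\sum_{k=1}^K\mathrm{opt}_k .$$

*The algorithm solves $O(L\epsilon^{-2p}\log K)$ problems on $G$. With probability at least $1-1/K$, its local problems have total size $O(L\epsilon^{-2p}m)$, and each vertex receives $O(L\epsilon^{-2p})$ nonzero scores.*

**REMARK 2.** *The exponent in the sparsity bound must grow linearly with $p$. Take a star with $K$ terminal leaves, one label per leaf, and $\psi_e(t)=|t|^p$ with $p>1$. Then*

$$\mathrm{opt}_k=\min_t\big\{(1-t)^p+(K-1)t^p\big\}=\big(1+(K-1)^{-1/(p-1)}\big)^{-(p-1)},$$

*whereas a zero score at the center costs $1$. For small $\epsilon$ and a suitable $K=\Theta(\epsilon^{-(p-1)})$, at least half of the labels therefore need a nonzero score there.*

**3.4 OVA-Isolate++: A Guarantee for Every Label** A bound on the sum can hide large relative errors on rare labels, and rare labels are the main concern in extreme classification. We therefore add a test that certifies a single label without knowing its optimum.

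The test measures how much the baseline $s$ varies on the label's region. For each edge $e$, let $\mathrm{low}(e)$ be a vertex of $e$ at which $s$ is smallest. Write $\mathrm{osc}_e\,u=\max_eu-\min_eu$, and put

$$X_k=\sum_{e:\ \mathrm{low}(e)\in U_k}\psi_e(\mathrm{osc}_e\,s).\tag{3.6}$$

A label that passes the test is removed from the active set, so it no longer contributes to the baseline.

> **Algorithm 2** OVA-Isolate++
>
> Draw the groups and set $A=[K]$. While $A\ne\emptyset$:
>
> 1. Run Algorithm 1 on $A$, choosing $j\in(RL,2Q]$ to minimize $j\,\mathcal E(s_j)$.
> 2. For each $k\in A$ with $X_k\le\delta^p\,\mathcal E(\tilde u_k)$, output $\tilde u_k$ and remove $k$ from $A$.

**THEOREM 3.2 (main theorem).** *Run Algorithm 2 with*

$$q=\big\lceil8L(16p\,\delta^{-p})^{2p}\big\rceil=O\big(L\epsilon^{-2p^2}\big).$$

*Every output $\tilde u_k$ is feasible for $T_k$ and satisfies*

$$\mathcal E(\tilde u_k)\le(1+\epsilon)\,\mathrm{opt}_k .$$

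*With probability at least $1-1/K$, all $K$ labels are output within $1+\log_2\Gamma$ phases. Each phase then solves $O(q\log K)$ problems on $G$, together with local problems of total size at most $2qm$.*

**REMARK 3.** *For fixed $p$, $L$ and $\epsilon$, the total size of all problems given to the solver is $O(m\log K\log\Gamma)$. For naive or warm-started OVA it is $Km$. Our constants are large. However, the test is sound for every $q>8L$ and every choice of groups, so the algorithm can safely be tried with a smaller $q$.*

**3.5 Hypergraphs** Hypergraph learning [15] uses the energy $\sum_e\psi_e(\mathrm{osc}_e\,u)$, where the edges may have any size. Here we put $m=\sum_e|e|$. The algorithms are unchanged, but our bound has a worse dependence on $\epsilon$.

**THEOREM 3.3.** *Theorem 3.2 holds for connected hypergraphs with $q=\lceil4L\exp(8\delta^{-p})\rceil$, regardless of the sizes of the edges.*

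**3.6 Parallelization for OVA-Isolate++** A phase consists of two batches of independent solves. The remaining work is sorting, evaluating energies and searching the regions. It takes $O(Rqm\log(Rq))$ operations per phase, and it splits over vertices, edges and labels. The final model has $O(q\log\Gamma)$ nonzero scores per vertex. Its sparsity is covered by Theorem 3.2, so no pruning step is needed afterwards.

**3.7 Geometric Interpretation** One might hope to obtain sparsity by discarding all scores below a small fixed threshold. The next theorem shows that this fails.

Take terminals $t_0,\dots,t_K$, labels $T_k=\{t_k\}$ for $k\ge1$, and potentials $c_e|t|^p$ with $p>1$. The optimal classifiers $u_k^*$ are then unique. Let $\mathcal C_p\subseteq\mathbb R^K$ be the closure of the set of score vectors $(u_1^*(v),\dots,u_K^*(v))$, taken over all connected weighted graphs with these terminals and all vertices $v$.

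**THEOREM 3.4.** *For every $p>1$ with $p\ne2$,*

$$\mathcal C_p=\{x\ge0:\ x_k+x_{k'}\le1\text{ for all }k\ne k'\}.$$

For $p=2$, linearity gives $\sum_kx_k\le1$, so at most $1/\epsilon$ scores exceed $\epsilon$. For every other $p>1$, the set $\mathcal C_p$ contains the whole cube $[0,\frac12]^K$.

Thresholding at $1/2$ gives disjoint supports, as in the Isolating Cuts Lemma. It replaces $u_k^*$ by $(2u_k^*-1)_+$ and loses a factor of at most $2^p$. Any lower threshold can leave all $K$ labels at one vertex. This is why our baseline $s$ varies from vertex to vertex. It is also why the guarantee concerns the objective: a sparse model cannot approximate every individual score.

## 4 Applications

This paper contains no experiments. In this section we identify instances of (3.1) that have the form (3.2), and we turn the reduction into a running time.

**4.1 Models** In each case below, signed scores are written as $2u-1$. Clipping them to $[-1,1]$ increases no term of the graph formulation. On that interval the hinge loss $(1-yt)_+$ equals $|y-t|$. A hinge or squared hinge loss is therefore an edge from the sample to its own terminal.

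- **$p$-Laplacian learning.** The samples are vertices, some of them unlabeled, and $\mathcal R(\boldsymbol w)=\sum_{ab}c_{ab}|w_a-w_b|^p$. Labels may be imposed as constraints or through either hinge loss. The growth parameter is the largest exponent that occurs.

- **Support vector machines with Laplacian kernels.** Let $\mathcal R(\boldsymbol w)=\frac12\|\boldsymbol w\|^2$, with an unpenalized bias $\beta$. Suppose that the Gram matrix has an inverse with off-diagonal entries $-c_{ij}\le0$ and row sums $r_i\ge0$. The least value of $\|\boldsymbol w\|^2$ that produces scores $t_i$ is
$$\sum_{i<j}c_{ij}(t_i-t_j)^2+\sum_ir_i(t_i-\beta)^2 .$$
This is a graph energy in which the bias is one more vertex. By strong convexity, Theorem 3.2 also gives $\|\boldsymbol w_k-\boldsymbol w_k^*\|^2\le2\epsilon\,\mathrm{opt}_k$.

- **Nonnegative features with a variance penalty.** Let each $\boldsymbol x_i$ be any nonnegative vector with sum $1$, such as a normalized bag of words. Take $\mathcal R(\boldsymbol w)=\sum_{i,j}x_{ij}(w_j-\boldsymbol w^T\boldsymbol x_i)^2$ and the smoothed hinge loss given by $C\,l(z)=\min_t\{(t-z)^2+C(1-t)_+\}$. The contribution of sample $i$ to (3.1) is then
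$$\min_t\Big\{\sum_jx_{ij}(w_j-t)^2+C(1-\boldsymbol y_{k,i}t)_+\Big\}.$$
This is an energy on the bipartite graph of samples and features, with $m=\mathrm{nnz}(X)+N$. Its connected components can be treated separately.

**4.2 Run time** Combining Theorem 3.2 with the flow algorithm of [8] gives the following bound.

**COROLLARY 4.1.** *Fix $p>1$ and let $\psi_e(t)=c_e|t|^p$. Suppose that $K$, $W$ and $1/\epsilon$ are polynomially bounded in $m$. Then $(1+\epsilon)$-optimal classifiers for all $K$ labels can be computed in total time*

$$L\,\epsilon^{-2p^2}\,m^{1+o(1)},$$

*with probability at least $1-1/K-1/m$.*

In the multiclass case, where $L=1$, and at fixed accuracy, this replaces $Km^{1+o(1)}$ by $m^{1+o(1)}$.

## 5 Conclusion

For convex graph energies, $K$ one-versus-all classifiers can be trained to any fixed relative accuracy with polylogarithmically many full-size solves, provided that each sample has few labels. The objective is unchanged, each label is certified separately, and the resulting model is sparse. Two quantitative questions remain open. One is whether the exponent $2p^2$ in Theorem 3.2 can be lowered to $O(p)$. The other is whether hypergraphs admit a polynomial dependence on $1/\epsilon$.

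## References

[1] H. Fang, M. Cheng, C.-J. Hsieh, and M. Friedlander. Fast training for large-scale one-versus-all linear classifiers using tree-structured initialization. In *SIAM International Conference on Data Mining*, 2019.

[2] J. Li and D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. In *FOCS*, 2020.

[3] A. Abboud, R. Krauthgamer, and O. Trabelsi. Subcubic algorithms for Gomory–Hu tree in unweighted graphs. In *STOC*, 2021.

[4] E. Schultheis and R. Babbar. Speeding-up one-vs-all training for extreme classification via smart initialization. arXiv:2109.13122, 2021.

[5] M. Flores, J. Calder, and G. Lerman. Analysis and algorithms for $\ell_p$-based semi-supervised learning on graphs. arXiv:1901.05031, 2019.

[6] J. Storn. The dual IRLS scheme for (hyper-)graph $p$-Laplacians and $\ell^p$ regression with large exponents. arXiv:2603.26061, 2026.

[7] O. E. Livne. A near-linear-time solver for graph $p$-Laplacian semi-supervised learning via continuation in $p$. arXiv:2607.03503, 2026.

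[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[9] C. Chekuri and K. Quanrud. Isolating cuts, (bi-)submodularity, and faster algorithms for connectivity. In *ICALP*, 2021.

[10] S. Mukhopadhyay and D. Nanongkai. A note on isolating cut lemma for submodular function minimization. arXiv preprint, 2021.

[11] D. Hsu, S. Kakade, J. Langford, and T. Zhang. Multi-label prediction via compressed sensing. In *NIPS*, 2009.

[12] P. Talukdar and W. Cohen. Scaling graph-based semi supervised learning to large number of labels using count-min sketch. In *AISTATS*, 2014.

[13] S. Ubaru and A. Mazumdar. Multilabel classification with group testing and codes. In *ICML*, 2017.

[14] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2, 1982.

[15] M. Hein, S. Setzer, L. Jost, and S. S. Rangapuram. The total variation on hypergraphs: learning on hypergraphs revisited. In *NIPS*, 2013.

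[16] B. Beauzamy and B. Maurey. Points minimaux et ensembles optimaux dans les espaces de Banach. *Journal of Functional Analysis*, 24, 1977.

[17] W. J. Davis and P. Enflo. Contractive projections on $\ell_p$ spaces. In *Analysis at Urbana I*, 1989.

[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## Supplementary Material

Each $\psi_e$ is nondecreasing on $[0,\infty)$, so clipping a function never raises its energy.

**A.1 Proof of Lemma 3.1** Consider an edge $ab$. If $u-z$ does not change sign on it, the edge contributes equally to both sides of (a). Otherwise we may assume that $u(a)\ge z(a)$ and $u(b)\le z(b)$. The new differences are then $u(a)-z(b)$ and $z(a)-u(b)$. They lie between the two old differences and have the same sum. Convexity gives (a).

For (b), apply (a) to optimal functions for $S$ and $S'$. Their maximum is feasible for $S\cup S'$.

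For (c), note that $u\wedge z$ is feasible for $S$ and $u\vee z$ is feasible for $S'$. Substitute $\mathcal E(u\vee z)\ge\mathrm{opt}(S')$ into (a). ∎

**A.2 Proof of Lemma 3.2** Part (a) is immediate from (3.4). Part (b) follows from $\sum_{d<j\le Q}\pi_j=1-b_d$.

For (c), pad $x$ and $y$ with zeros so that $n\ge Q$, and let $x(\tau)=y+\tau(x-y)$ for $\tau\in[0,1]$. Divide $[0,1]$ into finitely many intervals, on each of which one permutation sorts $x(\tau)$.

On such an interval, let $d_j$ be the derivative of the coordinate of rank $j$. The $d_j$ are a permutation of the numbers $x_k-y_k$. The corresponding coordinate of $\Phi(x(\tau))$ has derivative

$$h_j=(1-b_j)d_j-\sum_{j<i\le Q}\pi_id_i\quad(j\le Q),\qquad h_j=0\quad(j>Q).$$

We claim that

$$\sum_{j\le Q}\psi(h_j)\le\sum_{j\le Q}\psi(d_j).\tag{A.1}$$

We prove this with power weights, as in the usual proof of Hardy's inequality. Put $\gamma=1/(2p)$ and $\theta_{ji}=\pi_i(j/i)^{1/p}$ for $j<i\le Q$. Since $\pi_i=Q^{-\gamma}\int_{i-1}^i\gamma t^{\gamma-1}dt$,

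$$\sum_{j<i\le Q}\theta_{ji}\le j^{2\gamma}Q^{-\gamma}\int_j^\infty\gamma t^{-\gamma-1}dt=b_j .$$

So the weights $1-b_j$ and $\theta_{ji}$ sum to at most $1$. Convexity, evenness, $\psi(0)=0$ and the growth condition give

$$\begin{aligned}\psi(h_j)&\le(1-b_j)\psi(d_j)+\sum_{j<i\le Q}\theta_{ji}\,\psi\big((i/j)^{1/p}d_i\big)\\&\le(1-b_j)\psi(d_j)+\sum_{j<i\le Q}\pi_i\,(i/j)^{1-1/p}\,\psi(d_i).\end{aligned}$$

Now sum over $j\le Q$. The coefficient of $\psi(d_1)$ is $1-b_1\le1$. For $i\ge2$ we have

$$\sum_{j<i}(i/j)^{1-1/p}\le i^{1-1/p}\int_0^it^{1/p-1}dt=p\,i$$

and

$$\pi_i=b_i\Big(1-\big(\tfrac{i-1}{i}\big)^\gamma\Big)\le b_i\,\gamma\ln\frac i{i-1}\le\frac{b_i}{2p(i-1)}\le\frac{b_i}{p\,i}.$$

The coefficient of $\psi(d_i)$ is therefore at most $(1-b_i)+b_i=1$. This proves (A.1).

Add $\sum_{j>Q}\psi(d_j)$ to both sides of (A.1). For all but finitely many $\tau$ we obtain

$$\sum_k\psi\Big(\frac{d}{d\tau}\Phi(x(\tau))_k\Big)+\sum_{j>Q}\psi\Big(\frac d{d\tau}x(\tau)_{(j)}\Big)\le\sum_k\psi(x_k-y_k).$$

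The functions being differentiated are continuous and piecewise linear. Integrating over $[0,1]$ and applying Jensen's inequality to each term gives (c). ∎

**A.3 Proof of Lemma 3.3** At a terminal, $(u_1,\dots,u_n)$ is a zero–one vector with at most $d$ ones. By Lemma 3.2(b), $\Phi$ keeps its zeros and maps its ones to values at least $1-b_d$. Hence $u_i'$ is feasible. The claim about its support is Lemma 3.2(a).

The growth condition gives $(1-b_d)^p\,\mathcal E(u_i')\le\mathcal E(\Phi(u_1,\dots,u_n)_i)$. Applying Lemma 3.2(c) to the two ends of each edge and summing over the edges gives (3.5). ∎

**A.4 Proof of Lemma 3.4** Fix $d\le q$ labels and reveal their $Rd$ group assignments one at a time. Conditionally on the past, each assignment hits a group already occupied by these labels with probability at most $1/16$. So the probability that they occupy fewer than $Rd/2$ groups is at most

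$$2^{Rd}\,16^{-Rd/2}=2^{-Rd}\le K^{-4d}.$$

There are at most $K^d$ sets of $d$ labels, and $\sum_{d\ge1}K^{-3d}\le1/K$. Thus, with probability at least $1-1/K$, every set of $d\le q$ labels occupies at least $Rd/2$ groups. Assume this event.

At a vertex $v$, fewer than $j$ groups satisfy $z_g(v)>s_j(v)$. If $v\in H_k$, all groups containing $k$ are among them. Since $j\le Rq/2$, there cannot be $q$ such labels $k$. Their number $d$ therefore satisfies $Rd/2<j$.

Finally, local problem $k$ has at most $\sum_{v\in U_k}\deg v$ edges. Summing over $k$ gives at most $2qm$. ∎

**A.5 Proof of Theorem 3.1** We first record three facts that hold in any run of Algorithm 1. Put

$$Z=\sum_{k\in A}\mathrm{opt}_k,\qquad Z'=\sum_g\mathrm{opt}(S_g).$$

First, Lemma 3.1(b) gives $\mathrm{opt}(S_g)\le Z$ for each group, and $Z'\le RZ$.

Second, let $u_k^*$ be optimal for label $k\in A$, and define

$$\hat u_k=u_k^*\wedge\bigwedge_{g\ni k}z_g .$$

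By $R$ applications of Lemma 3.1(c), $\hat u_k$ is feasible for $T_k$ and

$$\mathcal E(\hat u_k)\le\mathrm{opt}_k+\eta RZ.\tag{A.2}$$

By the definition of $H_k$, we have $\hat u_k\le s$ outside $H_k$.

Third, let $u$ be feasible for $T_k$ and zero outside $H_k$. No edge meets both $U_k$ and $H_k\setminus U_k$. Setting $u$ to zero outside $U_k$ therefore does not raise its energy, and it gives a feasible function for the local problem. Hence

$$\mathcal E(\tilde u_k)\le(1+\eta)\,\mathcal E(u).\tag{A.3}$$

Now consider the family that consists of all the $z_g$ together with $R$ copies of each $\hat u_k$. Each terminal is positive in at most $2RL$ members. By (A.2), the total energy of the family is at most

$$(1+\eta)Z'+RZ+\eta R^2KZ\le Z'+RZ+2\eta R^2KZ .$$

Apply Lemma 3.3 to this family with $d=2RL$. Then $b_d=(8L/q)^{1/(2p)}\le\delta$, so $(1-b_d)^{-p}\le1+2p\delta\le2$.

All copies of $\hat u_k$ are mapped to the same function $\hat u_k'$. The $Q$-th largest value of the whole family is at least $s_Q=s$, so $\hat u_k'$ vanishes outside $H_k$. The images of the $z_g$ are feasible for the sets $S_g$, so their total energy is at least $Z'$. Thus (3.5) gives

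$$R\sum_k\mathcal E(\hat u_k')+Z'\le(1+2p\delta)\big(Z'+RZ+2\eta R^2KZ\big).$$

Using $Z'\le RZ$, we obtain

$$\sum_k\mathcal E(\hat u_k')\le(1+4p\delta+4\eta RK)\,Z\le(1+\epsilon/2)\,Z .$$

By (A.3), $\sum_k\mathcal E(\tilde u_k)\le(1+\eta)(1+\epsilon/2)Z\le(1+\epsilon)Z$. There are $16Rq$ group problems, and the other bounds follow from Lemma 3.4. ∎

**A.6 Proof of Theorem 3.2** Fix a phase and keep the notation of A.5.

*The test is sound.* Let $u=(\hat u_k-s)_+$ on $U_k$ and $u=0$ elsewhere. Since $s=0$ on $T$, this function is feasible for $T_k$.

Edges that miss $U_k$ contribute nothing to $\mathcal E(u)$. Let $e$ be an edge that meets $U_k$. Its vertices outside $U_k$ are also outside $H_k$, so $u=(\hat u_k-s)_+$ on all of $e$. Put $a=\mathrm{low}(e)$. There are two cases.

- If $a\notin U_k$, then $\hat u_k(a)\le s(a)\le s(v)$ for all $v\in e$. Hence $0\le u(v)\le(\hat u_k(v)-\hat u_k(a))_+$ on $e$, and $\mathrm{osc}_e\,u\le\mathrm{osc}_e\,\hat u_k$.
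- If $a\in U_k$, then $\mathrm{osc}_e\,u\le\mathrm{osc}_e\,\hat u_k+\mathrm{osc}_e\,s$.

Convexity and the growth condition give

$$\psi_e(t+t')\le(1-\delta)^{1-p}\psi_e(t)+\delta^{1-p}\psi_e(t').$$

Since $(1-\delta)^{1-p}\le1+\epsilon/8$, summing over the edges yields

$$\mathcal E(u)\le(1+\epsilon/8)\,\mathcal E(\hat u_k)+\delta^{1-p}X_k .$$

By (3.3) and (A.2), $\mathcal E(\hat u_k)\le(1+\epsilon/16)\,\mathrm{opt}_k$. If label $k$ passes the test, (A.3) now gives

$$\Big(\frac1{1+\eta}-\delta\Big)\mathcal E(\tilde u_k)\le(1+\epsilon/8)(1+\epsilon/16)\,\mathrm{opt}_k .$$

The factor on the left is at least $1-\epsilon/8$. As $\epsilon\le1$, it follows that $\mathcal E(\tilde u_k)\le(1+\epsilon)\,\mathrm{opt}_k$.

*The baseline has little energy.* Apply Lemma 3.3 to the $z_g$ alone, with $d=RL$. Our choice of $q$ gives $p\,b_d\le\delta^p/16$. The images are feasible and so have total energy at least $Z'$. Therefore

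$$\sum_{i>Q}\mathcal E(s_i)\le\big(1+\eta-(1-b_d)^p\big)Z'\le(\eta+p\,b_d)RZ\le\frac{\delta^pRZ}{8}.$$

Some rank $i\in(Q,2Q]$ thus has $\mathcal E(s_i)\le\delta^pRZ/(8Q)$. The rank $j$ chosen by the algorithm consequently satisfies

$$j\,\mathcal E(s)\le\frac{\delta^pRZ}{4}.\tag{A.4}$$

*Each phase makes progress.* Assume the event of Lemma 3.4. An edge $e$ contributes to $X_k$ only if $\mathrm{low}(e)\in H_k$, which holds for fewer than $2j/R$ labels. By (A.4),

$$\sum_{k\in A}X_k\le\frac{2j}R\,\mathcal E(s)\le\frac{\delta^pZ}2 .$$

A label that fails the test has $\mathrm{opt}_k\le\mathcal E(\tilde u_k)<\delta^{-p}X_k$. The optima of the labels that remain active therefore sum to at most $Z/2$.

By (3.3), no label remains once more than $\log_2\Gamma$ phases have been run. The cost of each phase follows from Lemma 3.4. ∎

**A.7 Proof of Theorem 3.3** We first extend Lemma 3.1(a). Let $[\alpha,\beta]$ and $[\alpha',\beta']$ be the smallest intervals containing the values of $u$ and $z$ on a hyperedge. Then $u\vee z$ takes values in $[\alpha\vee\alpha',\beta\vee\beta']$, and $u\wedge z$ takes values in $[\alpha\wedge\alpha',\beta\wedge\beta']$. The inequality for the hyperedge follows from the two-point case in A.1. Parts (b) and (c) follow as before.

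Inequality (3.3), Lemma 3.4 and the three facts at the start of A.5 are unchanged. For the size bound, merging leaves a hyperedge that meets $U_k$ with at most $|e\cap U_k|+1\le2|e\cap U_k|$ vertices. The first and third parts of A.6 apply verbatim. It remains to prove (A.4).

The functions $z_g$ can be sorted pointwise by a fixed sequence of replacements $(u,z)\mapsto(u\vee z,u\wedge z)$. Lemma 3.1(a) then gives

$$\sum_i\mathcal E(s_i)\le\sum_g\mathcal E(z_g)\le2RZ .$$

Also, $\sum_{RL<i\le2Q}1/i\ge\ln(q/(4L))\ge8\delta^{-p}$. The least value of $i\,\mathcal E(s_i)$ in this range is therefore at most $2RZ/(8\delta^{-p})$, which is (A.4). ∎

**A.8 Proof of Theorem 3.4** Call the set on the right-hand side $P$. The function $1-u_{k'}^*$ is optimal for $T\setminus\{t_{k'}\}$. For $k\ne k'$, Lemma 3.1(c) and uniqueness give $u_k^*\le1-u_{k'}^*$. Hence $\mathcal C_p\subseteq P$.

For the reverse inclusion we use the fact that, for $p\ne2$, a half-space closed under $\ell_p$ means involves at most two coordinates. This phenomenon is known from the theory of optimal sets and contractive projections [16, 17]. We include the argument.

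*Closure under means.* Let $J(t)=\mathrm{sign}(t)|t|^{p-1}$, applied coordinatewise. The *$p$-mean* of vectors $x^1,\dots,x^n$ with weights $c_i>0$ is the unique $y$ with $\sum_ic_iJ(x^i-y)=0$. It depends continuously on the $x^i$.

Suppose that each $x^i$ is the score vector of a vertex $v_i$ in some graph. Glue these graphs along their terminals, which changes no score. Join a new vertex to each $v_i$ by an edge of weight $\tau c_i$.

As $\tau\to0$, the scores on the old vertices converge to their former values, by compactness and uniqueness. The score vector of the new vertex is the $p$-mean of those of its neighbors. Thus $\mathcal C_p$ is closed under $p$-means.

The means of two vectors fill the open segment between them, so $\mathcal C_p$ is convex. It contains $0,e_1,\dots,e_K$, which are the score vectors of the terminals. It therefore has nonempty interior.

*Tangent half-spaces.* A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those points where the supporting hyperplane is unique [18, Theorem 18.8]. Let $x$ be such a point, with outer normal $\nu$. If $\nu^Td<0$, then $x+\tau d\in\mathcal C_p$ for all small $\tau>0$.

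Suppose that $\nu$ has three nonzero coordinates, say $\nu_1,\nu_2,\nu_3$. We claim that $0$ is a convex combination of vectors $J(d)$ with $\nu^Td<0$.

If not, separation gives a vector $a\ne0$ with $a^TJ(d)\le0$ for all such $d$. Since $J$ is continuous and odd, $a^TJ(d)=0$ whenever $\nu^Td=0$. We test this identity on three kinds of vectors.

- If $\nu_i=0$, then $d=e_i$ gives $a_i=0$.
- For nonzero $\nu_i$ and $\nu_{i'}$, the choice $d=e_i/\nu_i-e_{i'}/\nu_{i'}$ shows that $a_iJ(1/\nu_i)$ equals one constant $\kappa$ on the support of $\nu$.
- The choice $d=e_1/\nu_1+e_2/\nu_2-2e_3/\nu_3$ gives $(2-2^{p-1})\kappa=0$.

As $p\ne2$, these force $a=0$. This contradiction proves the claim.

So $\sum_ic_iJ(d^i)=0$ for some weights $c_i>0$ and vectors $d^i$ with $\nu^Td^i<0$. Choose $y$ with $\nu^Ty>0$, small enough that $\nu^T(y+d^i)<0$ for all $i$. For small $\tau>0$, the points $x+\tau(y+d^i)$ lie in $\mathcal C_p$. Their $p$-mean is $x+\tau y$, which lies outside $\mathcal C_p$. This is impossible, so $\nu$ has at most two nonzero coordinates.

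Each of the half-spaces that define $\mathcal C_p$ thus involves at most two coordinates $k$ and $k'$. It contains $0$, $e_k$ and $e_{k'}$, and hence it contains $P$. ∎

**A.9 Proof of Corollary 4.1** We use the following result of [8] on $p$-norm flows. Fix $p'>1$, and suppose that the weights $r_e$ and their reciprocals are polynomially bounded. Then a unit source–sink flow minimizing $\sum_er_e|\varphi_e|^{p'}$ can be computed to any inverse-polynomial additive error in time $m^{1+o(1)}$, with high probability.

Scale the weights so that $\min_ec_e=1$. A binary problem with $S=\emptyset$ or $S=T$ has a constant solution. In any other binary problem, merge the positive terminals into a source and the negative terminals into a sink. Put $p'=p/(p-1)$ and $r_e=c_e^{-1/(p-1)}$.

By the optimality conditions, the edge differences of the optimal score function are proportional to $r_e\,\mathrm{sign}(\varphi_e)|\varphi_e|^{p'-1}$, where $\varphi$ is the optimal flow. By uniform convexity, a sufficiently small inverse-polynomial error in the flow objective determines each $\varphi_e$ to any prescribed inverse-polynomial accuracy. Summing the differences along a spanning tree, normalizing and clipping then gives a feasible function with any prescribed inverse-polynomial relative error. This implements $\mathcal A$ in time $m^{1+o(1)}$.

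The local problems of one phase are solved together. Take their disjoint union, identify all sources, and identify all sinks. The result is one binary problem with at most $2qm$ edges, whose energy is the sum of the local energies. Each local optimum lies between $m^{-p}$ and $mW$. Relative error $\eta/\Gamma$ for the combined problem therefore gives relative error at most $\eta$ for each part.

A phase thus takes time $q\,m^{1+o(1)}$, and there are $O(\log m)$ phases. A union bound over the polynomially many solver calls completes the proof. ∎
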